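# Valid and Rate-Optimal Counterfactual Bounds from Causal Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the posterior predicted by a causal foundation model can be turned into bounds on a counterfactual probability. Bellot and Dhir (2026) state that, under their canonical prior, credible intervals cover the identified set asymptotically and the 100% interval converges to it. We show that both statements fail as written, and that the same prior supports stronger guarantees if the context is repeated and the credible level is calibrated. For discrete observables, any class of acyclic diagrams and any query, our interval covers the identified set at every sample size. At every structural causal model it converges to that set, and its excess width has the best order available to a valid method, up to a term smaller than any power of $1/n$. If the diagram is known or unrestricted, coverage is also asymptotically exact at almost every model with locally non-constant bounds. The construction uses only posterior quantiles of the query.

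## 1. Introduction

Observational data rarely determine a counterfactual probability. They confine it to an *identified set*, whose computation is the subject of partial identification (Manski, 1990; Balke & Pearl, 1997). With discrete observables, the endpoints of this set solve polynomial programs (Zhang et al., 2022; Duarte et al., 2024). These programs are often hard, and their values need not be smooth, or even continuous, in the data distribution.

Prior-Data Fitted Networks (PFNs; Müller et al., 2022) offer a way around the programs. Bellot and Dhir (2026) train a PFN to predict the posterior of a query under a prior over all discrete structural causal models. Their Thm. 2 states that its credible sets cover the identified set with asymptotically nominal probability. Their main result, Cor. 1, states that its 100% credible interval converges to the identified set.

Both statements need repair. With two binary variables, the exact posterior has support $[0,1]$ for every dataset, and equal-tailed intervals of fixed level have coverage tending to zero (Sec. 4). The second fact is an instance of a phenomenon described by Moon and Schorfheide (2012). Frequentist alternatives return to optimization. Projecting a confidence region is valid but conservative (Duarte et al., 2024; Song et al., 2024), and sharper procedures are justified asymptotically under regularity conditions (Kline & Tamer, 2016; Chen et al., 2018).

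In this paper, we construct a single credible interval that is valid in finite samples, consistent and rate-optimal at every model, and generically exact. The rate adapts to singularities of the bounds without knowledge of where they are. A simpler version, which takes one forward pass, is valid for an imperfectly trained network under an explicit condition on its loss. We also determine how many repetitions of the context this version needs to reach the $n^{-1/2}$ rate.

### 1.1. Preliminaries

We consider acyclic structural causal models (SCMs; Pearl, 2009) whose observables $\mathbf V$ take $K<\infty$ joint values. Let $\Delta$ be the simplex of distributions of $\mathbf V$. Prior knowledge is a set of admissible diagrams, for example one diagram or all of them.

For each diagram $\mathcal G$, independent exogenous variables $U$ of fixed finite cardinalities $m_U$ reproduce all counterfactual distributions compatible with $\mathcal G$ (Zhang et al., 2022, Thm. 2.4). Like Bellot and Dhir, we treat the structural functions as fixed. This loses nothing, since a private exogenous variable can select among the finitely many functions available to each observable. If a confounded component has only one exogenous variable, we let that variable enumerate the component's response functions.

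An SCM is thus a point $\theta=(\mathcal G,(\theta_U)_U)$ of a finite disjoint union $\Theta$ of products of simplices. Each observational or counterfactual event $E$ has probability
$$
P_\theta(E)=\sum_{(i_U)\in E}\ \prod_U\theta_U(i_U). \tag{1}
$$
Let $r$ be the largest number of exogenous variables. A *query* $\Psi(\theta)$ is a probability of the form (1). We write $P_\theta\in\Delta$ for the observational law and $\mathcal P=\{P_\theta:\theta\in\Theta\}$. Every diagram generates all product laws, including the uniform law and the point masses.

**Definition 1 (Identified Set).** For $\mu\in\mathcal P$, let $l(\mu)$ and $u(\mu)$ be the minimum and maximum of $\Psi(\theta)$ subject to $P_\theta=\mu$. Put $\mathcal I(\mu)=[l(\mu),u(\mu)]$. The *excess* of an interval $C$ is $\operatorname{ex}_\mu(C)=\sup_{\psi\in C}\operatorname{dist}(\psi,\mathcal I(\mu))$.

If $C\supseteq\mathcal I(\mu)$, the excess is the Hausdorff distance between the two. We write $C^{+w}=C+[-w,w]$. A dataset $\mathcal D$ has $n$ i.i.d. rows and empirical law $\hat\mu$. The Hellinger distance is given by $h(p,p')^2=\sum_v(\sqrt{p_v}-\sqrt{p'_v})^2$. For $\beta\in(0,1)$, we set
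$$
t_\beta=2K+2\lceil\log(1/\beta)\rceil .
$$
The error level $\delta\in(0,1/2)$ is fixed throughout.

## 2. Reading Bounds from a Posterior

The endpoints of $\mathcal I(\mu)$ can lie far in the tails of the posterior. To locate them we need to know how much mass the prior gives to small neighborhoods, which full support does not tell us.

### 2.1. Thick Priors

**Definition 2 (Thick Prior).** A prior $\Pi$ on $\Theta$ is *$(c,d)$-thick*, with $c\in(0,1]$, if for every query, every $\theta$ and every $\eta\in(0,1]$,
$$
\Pi\big(\theta':\ P_{\theta'}\ge(1-\eta)P_\theta\text{ in each cell},\ \ |\Psi(\theta')-\Psi(\theta)|\le\eta\big)\ \ge\ c\,\eta^d .
$$

The canonical prior $\Pi_0$ of Bellot and Dhir gives each diagram positive probability and draws the $\theta_U$ independently from $\mathrm{Dir}(\alpha\mathbf 1)$. We also consider a sparse variant $\Pi_1$. For each $U$, it picks $\min(m_U,K+1)$ states uniformly at random and draws $\theta_U$ uniformly from the face that they span.

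**Proposition 1 (Thickness).** *The prior $\Pi_0$ is thick with $d=\max_{\mathcal G}\sum_U(m_U\max(\alpha,1)-1)$, and $\Pi_1$ is thick with $d=rK$. In both cases $c$ is explicit.*

All proofs are in Appendix B. From now on the prior is $(c,d)$-thick.

### 2.2. Repeated Contexts

We show the model $k$ copies of the dataset, a device known as data cloning (Lele et al., 2007). Let $N=kn$, choose an integer resolution $B\ge N$, and put
$$
A=\log\big(4(2B)^d/c\big).
$$
For a law $q$ on $[0,1]$, the *equal-tailed interval with tail level $\tau$* has endpoints $\min\{\psi:q([0,\psi])\ge\tau\}$ and $\max\{\psi:q([\psi,1])\ge\tau\}$.

**Definition 3 (Cloned Credible Interval).** Let $Q$ be the posterior of $\Psi$ given $k$ copies of $\mathcal D$. For $t\ge0$, let $C_t(\mathcal D)$ be the equal-tailed interval of $Q$ with tail level $\tau=e^{-A-kt}$, enlarged by $2/B$ on each side.

These intervals increase with $t$. We compare them with profile likelihood intervals. Let
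$$
\Lambda(\theta)=n\,\mathrm{KL}(\hat\mu\|P_\theta)-\min_{p\in\mathcal P}n\,\mathrm{KL}(\hat\mu\|p),
$$
and let $S_t(\mathcal D)$ be the convex hull of $\{\Psi(\theta):\Lambda(\theta)\le t\}$. A PFN outputs a histogram, so we also define $\bar Q$ by rounding $\Psi$ to the midpoints of $B$ equal bins.

**Proposition 2 (Sandwich).** *For every dataset and every $t\ge0$,*
$$
S_t(\mathcal D)^{+1/B}\ \subseteq\ C_t(\mathcal D)\ \subseteq\ S_{t+2A/k}(\mathcal D)^{+3/B}. \tag{2}
$$
*The same holds if $C_t$ is computed from any law at total variation distance less than $\tau/2$ from $Q$ or from $\bar Q$.*

### 2.3. Calibration

The threshold $t=t_\delta$ is valid but conservative. Tuning it by simulation would normally require the identified set of each simulated law. We obtain an outer bound on that set from the model itself, by giving it a much larger artificial dataset.

For a dataset of size $n\ge2$, take $B=N\lceil n^{\log n}\rceil$, and let $k$ be the least positive integer with $k\ge A\log n$. Then $k=O(\log^3n)$ and $2A/k\le2/\log n$. Put $n'=Kn^3$. We identify an empirical law $\nu$ of size $n'$ with a dataset, and compute $C_t(\nu)$ by the same rules with $n'$ in place of $n$.

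**Definition 4 (Calibrated Interval).** Let thresholds range over the grid $\{0,1/n,2/n,\dots\}$.

1. For each empirical law $\nu$ of size $n'$, let $s(\nu)$ be the least $t$ such that
$$
\Pr_{\mathcal D'\sim\nu^{\otimes n}}\big(C_K(\nu)\not\subseteq C_t(\mathcal D')\big)\le\delta-2/n .
$$
Set $s(\nu)=\infty$ if there is no such $t$.
2. Let $\tilde t$ be the smaller of $t_{\delta/2}$ and $\max\{s(\nu):h(\nu,\hat\mu)\le2\sqrt{t_{1/n}/n}\}$.
3. Put $\bar t=t_{1/n^2}$. Let $\hat t$ be the least $t\ge\tilde t$ with $C_{\bar t}(\mathcal D)\subseteq C_t(\mathcal D)^{+1/\log n}$.

The *calibrated interval* is $\hat C_n=C_{\hat t}(\mathcal D)$.

The maximum in Step 2 is over a non-empty set, since $\nu=\hat\mu$ is allowed. This step adapts the device of Berger and Boos (1994). Step 3 is a comparison in the style of Lepski (1990). It prevents large misses where $l$ or $u$ is discontinuous.

## 3. What can the posterior guarantee?

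The difficulty of the problem at $\mu$ depends on how far the query can move when the data distribution barely does. We measure this by a local version of the modulus of Donoho and Liu (1991):
$$
\omega_\mu(\varepsilon)=\max\{\operatorname{dist}(\Psi(\theta),\mathcal I(\mu)):\ h(P_\theta,\mu)\le\varepsilon\}.
$$

**Proposition 3 (Power Law).** *For every $\mu\in\mathcal P$, either $\omega_\mu$ vanishes near $0$, or $\omega_\mu(\varepsilon)\sim a\varepsilon^\gamma$ as $\varepsilon\downarrow0$ for some $a>0$ and rational $\gamma>0$. If all SCMs on $\mathbf V$ are admissible, then $\omega_\mu(\varepsilon)\le\varepsilon$ for all $\mu$ and $\varepsilon$.*

Our first theorem concerns a single forward pass. The *excess loss* of a network is its expected cross-entropy over $B$ bins, on contexts of size $N$ simulated from the prior, minus that of the exact posterior.

**Theorem 1 (Finite-Sample Bounds).** *Let $n,k\ge1$, $B\ge N$ and $t=t_\delta$. For every $\mu\in\mathcal P$, with probability at least $1-\delta$, all queries satisfy*
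$$
\mathcal I(\mu)\subseteq C_t(\mathcal D)\subseteq\mathcal I(\mu)^{+e(t)},\qquad e(t)=\omega_\mu\Big(3\sqrt{\tfrac{t+A/k}{n}}\Big)+\frac3B . \tag{3}
$$
*The same holds when $C_t$ is computed from a network that is invariant to row order, for every query on which its excess loss is below $\tau^3(N+1)^{-K}$.*

Take $B=N$. With $k=1$, the excess is $O((\log n/n)^{\gamma/2}+1/n)$. With $k=\lceil\log n\rceil$, the logarithm disappears. In both cases an inverse polynomial excess loss suffices. Although the loss is an average over the prior, the conclusion holds at every SCM.

The remaining results concern the exact posterior, as do those of Bellot and Dhir.

**Theorem 2 (Coverage and Optimal Rate).** *For every $\mu\in\mathcal P$:*

*(a) $\Pr_\mu(\mathcal I(\mu)\subseteq\hat C_n)\ge1-\delta$ for every $n\ge2$.*

*(b) $\hat C_n\to\mathcal I(\mu)$ almost surely in Hausdorff distance.*

*(c) $\operatorname{ex}_\mu(\hat C_n)=O_P\big(\omega_\mu(n^{-1/2})+n^{-\log n}\big)$.*

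*(d) Let $C'$ be any interval estimator with $\Pr_\theta(\Psi(\theta)\in C')\ge1-\delta$ for all $\theta$. Then, for every $b>0$,*
$$
\Pr_\mu\big(\operatorname{ex}_\mu(C')\ge\omega_\mu(b/\sqrt n)\big)\ge1-\delta-b .
$$

By Prop. 3, the rates in (c) and (d) both equal $n^{-\gamma/2}$, unless $\omega_\mu$ vanishes near zero. In that case the excess decays faster than any power of $1/n$. The competitor in (d) may be tailored to $\mu$, and it only has to cover the true value.

We next show that finite-sample validity costs nothing to first order at typical models.

**Definition 5 (Regular Law).** A law $\mu\in\mathcal P$ is *regular* if its cells are positive and, near $\mu$, the set $\mathcal P$ is a $C^2$ submanifold on which $l$ and $u$ are $C^2$. We also require each of $l,u$ either to be constant near $\mu$ or to have non-zero differential at $\mu$.

**Proposition 4 (Genericity).** *Suppose that a single diagram is admissible, or that all SCMs on $\mathbf V$ are. Then $P_\theta$ is regular for $\Pi_0$-almost every $\theta$.*

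At a regular $\mu$, let $\langle a,b\rangle=\sum_va_bb_v/\mu_v$ be the Fisher inner product. Let $\nabla l,\nabla u$ be the corresponding gradients in the tangent space of $\mathcal P$, with norms $\sigma_l,\sigma_u$. Then $\sigma_l^2$ and $\sigma_u^2$ are the Cramér–Rao bounds for the endpoints.

Let $\zeta\sim N(0,\operatorname{diag}\mu-\mu\mu^\top)$. Let $F$ be the distribution function of the larger of $\langle\nabla l,\zeta\rangle/\sigma_l$ and $-\langle\nabla u,\zeta\rangle/\sigma_u$, omitting a term whose denominator is zero.

**Theorem 3 (Exact Coverage).** *Let $\mu$ be regular with $\sigma_l+\sigma_u>0$, and let $F(z)=1-\delta$. Then*
$$
\lim_{n\to\infty}\Pr_\mu\big(\mathcal I(\mu)\subseteq\hat C_n\big)=1-\delta .
$$
*Up to $o_P(n^{-1/2})$, the endpoints of $\hat C_n$ are*
$$
l(\mu)+\langle\nabla l,\hat\mu-\mu\rangle-\frac{z\sigma_l}{\sqrt n}
\qquad\text{and}\qquad
u(\mu)+\langle\nabla u,\hat\mu-\mu\rangle+\frac{z\sigma_u}{\sqrt n}. \tag{4}
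$$
*If $\mu$ is regular and $\sigma_l=\sigma_u=0$, the coverage tends to one.*

Thus $\hat C_n$ agrees to first order with the simultaneous Wald interval built from efficient estimators of the two bounds. Its critical value is at most the normal quantile $z_{1-\delta/2}$, whatever the size of the system. The critical value in Thm. 1 grows like $\sqrt K$.

Prop. 1, Prop. 4 and Thms. 2–3 together give our main result.

**Corollary 1 (Universality with Optimal Rates).** *Under $\Pi_0$, for every class of diagrams, every query and every SCM in the class, $\hat C_n$ covers the identified set with probability at least $1-\delta$ for all $n\ge2$, and converges to it almost surely. Its excess has the optimal order, up to $n^{-\log n}$. If the diagram is known or unrestricted, coverage tends to exactly $1-\delta$ at $\Pi_0$-almost every SCM whose bounds are not both locally constant.*

## 4. Two-Variable Systems

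Vanishing tail levels and repeated contexts are already needed in the example of Bellot and Dhir. Let $X,Y$ be binary, let all six diagrams be admissible, and use $\Pi_0$. For $\Psi=P(Y_{x=1}=1)$, the identified set is $[\mu_{11},1-\mu_{10}]$, where $\mu_{xy}=P(X=x,Y=y)$ (Manski, 1990).

**Theorem 4 (Necessity).** *Let $k_n\ge1$ and $\tau_n\in(0,1/2)$ be deterministic. Let $J_n$ be the equal-tailed interval with tail level $\tau_n$ given $k_n$ copies of the data, enlarged by at most $2/N$.*

*(a) For every dataset, the posterior of $\Psi$ has support $[0,1]$.*

*(b) If $n^\alpha\tau_n\to\infty$, then $\Pr_\mu(\mathcal I(\mu)\subseteq J_n)\to0$ at every $\mu$ with positive cells.*

*(c) Let $k_n=o(\log n)$. Suppose that $\liminf_n\Pr_{\mu^\circ}(\mathcal I(\mu^\circ)\subseteq J_n)>0$ at some product law $\mu^\circ$ with positive cells. Then for Lebesgue-almost every $\mu\in\Delta$ there is $\kappa>0$ with*
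$$
\Pr_\mu\Big(\operatorname{ex}_\mu(J_n)\ge\kappa\sqrt{\tfrac{\log n}{k_nn}}\Big)\to1 .
$$

Part (a) contradicts Cor. 1 of Bellot and Dhir. Part (b), with $k_n=1$ and constant $\tau_n$, contradicts their Thm. 2 for credible intervals of $\Psi$. There are two reasons. Weak convergence of posteriors does not imply convergence of their supports. Also, the theorem of Kline and Tamer (2016) used in their proof concerns credible sets for the random *set* $\mathcal I(P_\theta)$, which differ from credible sets for $\Psi(\theta)$.

Part (c) matches Thm. 1. For deterministic tail levels, order $\log n$ copies are therefore necessary and sufficient to combine validity with the $n^{-1/2}$ rate.

**Remark 1.** Consider a known complete diagram on binary variables with one common confounder, where $X$ is first and $Y$ is last. Under $\Pi_0$, part (b) holds with $\alpha$ replaced by $\alpha2^{K-4}$. Under $\Pi_1$, a tail level of order $n^{-K}$ is valid by Thm. 1. The sparse prior therefore reduces the required exponent from exponential to linear in $K$.

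## 5. Conclusion

The posterior of a query under a canonical prior contains enough information for valid, rate-optimal and generically exact inference on the identified set. The information lies in its tails, and repeating the context removes the influence of the prior on them.

Our results are statistical, and we have not tested them on trained networks. The required tail accuracy is demanding for large $K$. Calibration uses polynomially many posterior evaluations in $n$, with a degree that grows with $K$, and we prove its guarantees only for the exact posterior.

## A. Related Work

The closest work is Bellot and Dhir (2026), whose prior and training objective we keep. It builds on the canonical SCMs and credible intervals of Zhang et al. (2022). Balazadeh et al. (2026) read instrumental variable bounds from fixed quantiles of a PFN, favor sparse priors, and assess validity empirically. Javurek et al. (2026) train a PFN on precomputed sensitivity bounds. Our training labels are values of the query only.

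Among frequentist methods, Duarte et al. (2024) project confidence regions through the polynomial program of a general diagram. Song et al. (2024) obtain finite-sample intervals with $n^{-1/2}$ excess in the categorical instrumental variable model. Budanova and Mbakop (2026) obtain asymptotic root-$n$ inference for linear programs without constraint qualifications. Chernozhukov et al. (2007) derive rates for level sets under an assumed polynomial minorant. Kaido et al. (2019) calibrate projections, and Chen et al. (2018) calibrate profile likelihood ratios with posterior draws, both asymptotically and under regularity conditions. To our knowledge, no earlier method for arbitrary discrete diagrams combines the guarantees of Cor. 1, even with access to an exact solver.

Several of our ingredients have precedents. Liao and Jiang (2010) estimate identified regions from the posterior in moment inequality models, including through extreme quantiles. Kaufmann et al. (2012) compare extreme Beta quantiles with Kullback–Leibler confidence bounds, a one-dimensional analogue of Prop. 2. The Carathéodory argument behind $\Pi_1$ follows Rosset et al. (2018). Thm. 2(d) is the classical two-point argument, which Zhao (2026) applies to causal effects in linear Gaussian models.

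## B. Proofs

We use the standard inequalities $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}\le\chi^2$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$, and the subadditivity of $h^2$ over products.

Agrawal (2020, Thm. I.3) shows that $\mathbb E\exp(\lambda n\,\mathrm{KL}(\hat\mu\|\mu))\le(1-\lambda)^{-(K-1)}$ for $0\le\lambda<1$. Markov's inequality with $\lambda=1/2$ gives
$$
\Pr_\mu\big(n\,\mathrm{KL}(\hat\mu\|\mu)>t_\beta\big)\le\beta. \tag{5}
$$

We also use the following facts (Bochnak et al., 1998; van den Dries & Miller, 1996).

- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. In particular, $\mathcal P$, $l$, $u$ and $\omega_\mu$ are semialgebraic.
- **(S2)** A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic there to $a\varepsilon^\gamma$, with $a\ne0$ and $\gamma$ rational.
- **(S3)** A semialgebraic set splits into finitely many semialgebraic $C^2$ submanifolds on which finitely many given semialgebraic functions are $C^2$.
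- **(S4)** If $S\neq\emptyset$ is semialgebraic, then $\dim(\operatorname{cl}S\setminus S)<\dim S$, and the Zariski closure of $S$ has dimension $\dim S$.

**Prop. 1 restated.** *The priors $\Pi_0$ and $\Pi_1$ are thick, with the stated exponents.*

*Proof.* Fix $\theta$ and put $\lambda=\eta/r$. Suppose that $\theta'$ has the same diagram and that $\theta'_U\ge(1-\lambda)\theta_U$ for all $U$. By (1), every event satisfies
$$
P_{\theta'}(E)\ge(1-\lambda)^rP_\theta(E)\ge(1-\eta)P_\theta(E).
$$
Applying this to the cells, to the query event and to its complement shows that $\theta'$ belongs to the set in Def. 2.

The condition on $\theta'_U$ describes the image of the simplex under $x\mapsto(1-\lambda)\theta_U+\lambda x$. With $m=m_U$, this map has Jacobian $\lambda^{m-1}$.

- If $\alpha\ge1$, the Dirichlet density at the image of $x$ is at least $\lambda^{m(\alpha-1)}$ times the density at $x$. The image has mass at least $b_U\lambda^{m\alpha-1}$, with $b_U=1$.
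- If $\alpha<1$, the density is everywhere at least $\Gamma(m\alpha)/\Gamma(\alpha)^m$. The image has mass at least $b_U\lambda^{m-1}$, with $b_U=\Gamma(m\alpha)/(\Gamma(\alpha)^m\Gamma(m))$.

This proves the claim for $\Pi_0$, with $c=r^{-d}\min_{\mathcal G}\Pi(\mathcal G)\prod_Ub_U$.

For $\Pi_1$, fix all factors of $\theta$ except $\theta_U$. Then $(P_\theta,\Psi(\theta))$ is a convex combination, with weights $\theta_U$, of points in a $K$-dimensional affine space. By Carathéodory's theorem, weights with at most $K+1$ non-zero entries give the same point. Make this replacement for each $U$ in turn.

Let $s_U=\min(m_U,K+1)$. The prior selects a face containing the new $\theta_U$ with probability at least $b_U=\binom{m_U}{s_U}^{-1}$. Within that face, the condition on $\theta'_U$ has probability $\lambda^{s_U-1}\ge\lambda^K$. The same formula for $c$ applies. ∎

**Prop. 2 restated.** *The inclusions (2) hold for $Q$, and for any law $q$ at total variation distance less than $\tau/2$ from $Q$ or $\bar Q$.*

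*Proof.* The likelihood of the repeated dataset, divided by its maximum, is $e^{-k\Lambda}$. Let $H_\theta$ be the set in Def. 2 with $\eta=1/(2B)$. It has prior mass at least $4e^{-A}$. On $H_\theta$, the likelihood is at least $(1-\eta)^N\ge1/2$ times its value at $\theta$. Hence
$$
\int_{H_\theta}e^{-k\Lambda}\,d\Pi\ \ge\ 2e^{-A}e^{-k\Lambda(\theta)}. \tag{6}
$$
Taking $\theta$ with $\Lambda(\theta)=0$ shows that the normalizing constant $\int e^{-k\Lambda}d\Pi$ lies in $[2e^{-A},1]$.

If $\Lambda(\theta)\le t$, then (6) shows that $Q$ gives mass at least $2\tau$ to the points within $1/(2B)$ of $\Psi(\theta)$. Rounding moves points by at most $1/(2B)$. So $q$ gives mass at least $\tau$ to the points within $1/B$ of $\Psi(\theta)$. Its lower quantile is then at most $\Psi(\theta)+1/B$, and its upper quantile is at least $\Psi(\theta)-1/B$. Enlarging by $2/B$ gives the first inclusion.

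For $s=t+2A/k$, the posterior mass of $\{\Lambda>s\}$ is at most $e^{A-ks}/2=\tau/2$. So $q$ gives mass less than $\tau$ to the complement of $S_s^{+1/B}$, and both quantiles lie in $S_s^{+1/B}$. This gives the second inclusion. ∎

**Prop. 3 restated.** *The modulus is locally zero or follows a positive rational power law. Without structural restrictions, $\omega_\mu(\varepsilon)\le\varepsilon$.*

*Proof.* If $h(P_{\theta_j},\mu)\to0$, every limit point of $(\theta_j)$ has law $\mu$, so its query value lies in $\mathcal I(\mu)$. Since $\Theta$ is compact and $\Psi$ is continuous, $\omega_\mu(\varepsilon)\to0$. The first claim follows from (S2).

Now let all SCMs be admissible. Fix an ordering $o$ of $\mathbf V$. A *response type* assigns to each variable a function of its predecessors. The SCMs consistent with $o$ induce exactly the distributions over response types. Each type determines the observed cell and whether the query event occurs.

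Let $E_o^-$ be the set of cells all of whose types satisfy the event. Let $E_o^+$ be the set of cells in which some type does. The mass of each cell can be distributed freely among its types, so $\mathcal P=\Delta$ and
$$
l(p)=\min_o p(E_o^-),\qquad u(p)=\max_o p(E_o^+). \tag{7}
$$
Both functions are 1-Lipschitz in total variation, and hence in $h$. Since $\Psi(\theta)\in\mathcal I(P_\theta)$, the second claim follows. ∎

**Thm. 1 restated.** *With probability at least $1-\delta$, (3) holds at $t=t_\delta$, for the exact posterior and for networks with excess loss below $\tau^3(N+1)^{-K}$.*

*Proof.* By (5), it suffices to prove the following implication for every $t\geq 0$:
$$
n\,\mathrm{KL}(\hat\mu\|\mu)\le t\quad\Longrightarrow\quad\mathcal I(\mu)\subseteq C_t(\mathcal D)\subseteq\mathcal I(\mu)^{+e(t)}. \tag{8}
$$
Under its hypothesis, every $\theta$ with $P_\theta=\mu$ has $\Lambda(\theta)\le t$. Thus $\mathcal I(\mu)\subseteq S_t$.

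If $\Lambda(\theta)\le t+2A/k$, then $n\,\mathrm{KL}(\hat\mu\|P_\theta)\le2(t+A/k)$. The triangle inequality gives
$$
h(P_\theta,\mu)\le(\sqrt2+1)\sqrt{(t+A/k)/n}.
$$
Prop. 2 now yields (8).

For a network $q$, the excess loss is the expectation of $\mathrm{KL}(\bar Q\|q)$ over simulated contexts. Both laws depend on the context only through its empirical law. By the method of types, $N$ draws from $\mu$ have empirical law $\hat\mu$ with probability at least
$$
(N+1)^{-K}e^{-N\mathrm{KL}(\hat\mu\|\mu)}\ge(N+1)^{-K}e^{-kt}.
$$
Choose $\theta$ with $P_\theta=\mu$ and integrate over $H_\theta$, as in (6). A simulated context then has empirical law $\hat\mu$ with probability at least $2\tau(N+1)^{-K}$.

At this context we must therefore have $\mathrm{KL}(\bar Q\|q)<\tau^2/2$, and so $\mathrm{TV}(\bar Q,q)<\tau/2$. Hence Prop. 2 applies to $q$, and (8) follows as before. ∎

**Thm. 2 restated.** *The interval $\hat C_n$ is (a) valid and (b) strongly consistent, and (c) its excess is $O_P(\omega_\mu(n^{-1/2})+n^{-\log n})$. (d) Every valid interval has excess at least $\omega_\mu(b/\sqrt n)$ with probability at least $1-\delta-b$.*

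*Proof.* (a) If $n<2/\delta$, then $s\equiv\infty$ and $\hat t\ge t_{\delta/2}$, so (5) and (8) apply. Assume now that $n\ge2/\delta$.

The empirical law of $n'$ draws from $\mu$ has expected $\chi^2$ divergence from $\mu$ at most $(K-1)/n'$. We can therefore fix an empirical law $\nu$ of size $n'$ with $n'\,\mathrm{KL}(\nu\|\mu)\le K$. It has three properties:

- $\mathcal I(\mu)\subseteq C_K(\nu)$, by (8) at sample size $n'$.
- $\mathrm{TV}(\nu^{\otimes n},\mu^{\otimes n})\le\sqrt{nK/(2n')}\le1/n$.
- $h(\nu,\mu)\le n^{-3/2}$. By (5), $\nu$ enters the maximum in Step 2 with probability at least $1-1/n$.

Let $t^\circ=\min(t_{\delta/2},s(\nu))$, which is not random. We claim that
$$
\Pr_\mu\big(\mathcal I(\mu)\not\subseteq C_{t^\circ}(\mathcal D)\big)\le\delta-1/n .
$$
If $t^\circ=s(\nu)$, this follows from Step 1 and the first two properties. Otherwise it follows from (5), (8) and $\delta/2\le\delta-1/n$. By the third property, $\hat t\ge\tilde t\ge t^\circ$ with probability at least $1-1/n$. A union bound proves (a).

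(b) By (5) and the Borel–Cantelli lemma, almost surely $n\,\mathrm{KL}(\hat\mu\|\mu)\le\bar t$ for all large $n$. For large $n$ we also have $\bar t\ge t_{\delta/2}$, and so $\hat t\le\bar t$. Then (8) and Step 3 give
$$
\hat C_n\subseteq\mathcal I(\mu)^{+e(\bar t)},\qquad \mathcal I(\mu)\subseteq C_{\bar t}\subseteq\hat C_n^{+1/\log n}.
$$
Since $\bar t=O(\log n)$, Prop. 3 shows that $e(\bar t)=O(n^{-a})$ for some $a>0$. This proves (b).

(c) Fix $\beta\le\delta/2$. Take $n$ so large that $t_\beta\le\bar t$ and $e(\bar t)\le1/\log n$. With probability at least $1-\beta$, the hypothesis of (8) holds at $t_\beta$, and hence also at $\bar t$. On this event,
$$
C_{\bar t}\subseteq\mathcal I(\mu)^{+1/\log n}\subseteq C_{t_\beta}^{+1/\log n}.
$$
The integer $t_\beta$ is at least $\tilde t$, so $\hat t\le t_\beta$ and $\operatorname{ex}_\mu(\hat C_n)\le e(t_\beta)$. By Prop. 3, $e(t_\beta)=O(\omega_\mu(n^{-1/2})+n^{-\log n})$.

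(d) Let $\theta$ attain $\omega_\mu(b/\sqrt n)$. Then $\mathrm{TV}(P_\theta^{\otimes n},\mu^{\otimes n})\le\sqrt n\,h(P_\theta,\mu)\le b$. Hence $\Pr_\mu(\Psi(\theta)\in C')\ge1-\delta-b$, which implies the claim. ∎

**Prop. 4 restated.** *For a known or unrestricted diagram, $\Pi_0$-almost every SCM has a regular law.*

*Proof.* Consider first a single diagram, and let $D=\dim\mathcal P$. Partition $\mathcal P$ by (S3) so that $l$ and $u$ are $C^2$ on each piece. Let $\Sigma$ be the union of:

- the pieces of dimension less than $D$;
- the sets $\operatorname{cl}S\setminus S$, over all pieces $S$;
- the boundaries, relative to each piece, of the zero sets of $dl$ and of $du$.

By (S1) and (S4), $\Sigma$ is semialgebraic of dimension less than $D$. Near a point of $\mathcal P\setminus\Sigma$, the set $\mathcal P$ coincides with one piece. Each differential is either non-zero at that point or zero throughout a neighborhood. So every point of $\mathcal P\setminus\Sigma$ with positive cells is regular.

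By (S4), some polynomial $f$ vanishes on $\Sigma$ but not on all of $\mathcal P$. Each factor of $f(P_\theta)\prod_vP_\theta(v)$ is a non-zero polynomial on the affine hull of $\Theta$. The zero set of the product is therefore Lebesgue-null, and hence $\Pi_0$-null.

In the unrestricted case, (7) shows that $l$ and $u$ are locally linear away from the finitely many hyperplanes $\{p:p(E)=p(E')\}$, where $E\ne E'$ are sets of cells. These hyperplanes include the faces $\{p_v=0\}$. Each diagram generates all point masses, so $P_\theta(E)-P_\theta(E')$ is a non-zero polynomial on its parameter space. Its zero set is again null. ∎

The proof of Thm. 3 needs a local expansion. For $x\in\Delta$ and $s\ge0$, call $p\in\mathcal P$ *feasible* if $\mathrm{KL}(x\|p)\le\min_{\mathcal P}\mathrm{KL}(x\|\cdot)+s$. Let $L(x,s)$ be the minimum of $l$, and $R(x,s)$ the maximum of $u$, over feasible $p$. Then $S_t(\mathcal D)=[L(\hat\mu,t/n),R(\hat\mu,t/n)]$.

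**Lemma 1.** *Let $\mu$ be regular, and let $\|\cdot\|$ be the Fisher norm at $\mu$. As $\varepsilon\to0$, uniformly over $\|x-\mu\|\le\varepsilon$ and $0\le s\le\varepsilon^2$,*
$$
\begin{aligned}
L(x,s)&=l(\mu)+\langle\nabla l,x-\mu\rangle-\sigma_l\sqrt{2s}+O(\varepsilon^{3/2}),\\
R(x,s)&=u(\mu)+\langle\nabla u,x-\mu\rangle+\sigma_u\sqrt{2s}+O(\varepsilon^{3/2}).
\end{aligned}
$$
*For a locally constant endpoint, the remainder is zero once $\varepsilon$ is small.*

*Proof.* We have $\mathrm{KL}(x\|\mu)\le\|x-\mu\|^2\le\varepsilon^2$. A feasible $p$ therefore has $\mathrm{KL}(x\|p)\le2\varepsilon^2$, and so $\|p-\mu\|\le C\varepsilon$ for some constant $C\ge3$. This proves the last claim.

Orthogonal projection of $p-\mu$ onto the tangent space is a chart for $\mathcal P$ near $\mu$. In this chart,
$$
p=\mu+w+O(\|w\|^2),\qquad u(p)=u(\mu)+\langle\nabla u,w\rangle+O(\|w\|^2).
$$
Write $x-\mu=y+y^\perp$, with $y$ tangent and $y^\perp$ normal. For $\|w\|\le C\varepsilon$, Taylor expansion gives
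$$
\mathrm{KL}(x\|p)=\tfrac12\|y^\perp\|^2+\tfrac12\|w-y\|^2+O(\varepsilon^3).
$$
A minimizer over $\mathcal P$ is feasible, so it lies in this chart, and the minimum is $\frac12\|y^\perp\|^2+O(\varepsilon^3)$. Thus, for a constant $C'$, feasibility implies $\|w-y\|^2\le2s+C'\varepsilon^3$ and is implied by $\|w-y\|^2\le2s-C'\varepsilon^3$.

If $2s\ge C'\varepsilon^3$, both balls have radius $\sqrt{2s}+O(\varepsilon^{3/2})$. Maximizing $\langle\nabla u,w\rangle$ over them gives the expansion of $R$, since $\langle\nabla u,y\rangle=\langle\nabla u,x-\mu\rangle$. Otherwise $\sqrt{2s}=O(\varepsilon^{3/2})$ and the non-empty feasible set lies within $O(\varepsilon^{3/2})$ of $y$, so the expansion holds again. The argument for $L$ is the same. ∎

**Thm. 3 restated.** *At a regular law with $\sigma_l+\sigma_u>0$, the endpoints of $\hat C_n$ satisfy (4) and its coverage tends to $1-\delta$. If $\sigma_l=\sigma_u=0$, its coverage tends to one.*

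*Proof.* Put $\rho=\sqrt{\log n/n}$, so that $\rho^{3/2}=o(n^{-1/2})$. Consider any dataset of size $n$ whose empirical law $x$ satisfies $\|x-\mu\|=O(\rho)$. Apply Prop. 2, with $2A/k\le2/\log n$, and Lemma 1, with $\varepsilon$ a multiple of $\rho$. Uniformly in $x$ and in $t\le\bar t$, the upper endpoint of $C_t$ is
$$
u(\mu)+\langle\nabla u,x-\mu\rangle+\sigma_u\sqrt{2t/n}+o(n^{-1/2}). \tag{9}
$$
Likewise, uniformly over empirical laws $\nu$ of size $n'$ with $\|\nu-\mu\|=O(\rho)$, the upper endpoint of $C_K(\nu)$ is
$$
u(\mu)+\langle\nabla u,\nu-\mu\rangle+o(n^{-1/2}). \tag{10}
$$

If $u$ is locally constant, we can say more for large $n$. The endpoint in (9) is at least $u(\mu)+1/B$. The endpoint in (10) is at most $u(\mu)+3/B'$, where $B'$ is the resolution at size $n'$. Since $B'\ge3B$ eventually, the first endpoint dominates both the second and $u(\mu)$.

Symmetric statements hold for the lower endpoints. Since $\hat t\le\bar t$ for large $n$, this settles the case $\sigma_l=\sigma_u=0$. Assume from now on that $\sigma_l+\sigma_u>0$.

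*The critical value.* The function $F$ is the distribution function of the maximum of one or two jointly Gaussian standard normal variables. It is continuous, strictly increasing on $[0,\infty)$, and satisfies $F(0)\le1/2$. So $z$ is unique and positive. The bound $\delta\le2e^{-z^2/2}$ gives $z^2/2<t_{\delta/2}$.

*Step 1.* Take any sequence $\nu_n$ of empirical laws of size $n'$ with $\|\nu_n-\mu\|=O(\rho)$. Let $x_n$ be the empirical law of $\mathcal D'\sim\nu_n^{\otimes n}$. The Lindeberg central limit theorem gives $\sqrt n(x_n-\nu_n)\Rightarrow\zeta$. Comparing (9) with (10), and doing the same for the lower endpoints, we obtain for each fixed $t$
$$
\Pr\big(C_K(\nu_n)\subseteq C_t(\mathcal D')\big)\to F(\sqrt{2t}).
$$
By monotonicity in $t$, it follows that $s(\nu_n)\to z^2/2$. The sequence was arbitrary, so the convergence is uniform on $\|\nu-\mu\|\le C\rho$ for every fixed $C$.

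*Steps 2 and 3.* The event $\|\hat\mu-\mu\|\le\rho$ has probability tending to one. On it, all laws $\nu$ in Step 2 lie within $C\rho$ of $\mu$, for a fixed $C$. Hence $\tilde t\to z^2/2$ in probability. By (9), the endpoints of $C_{\bar t}$ and $C_{\tilde t}$ differ on this event by $O(\rho)$, which is eventually below $1/\log n$. So $\hat t=\tilde t$ with probability tending to one.

Substituting $\hat t$ in (9) and in its lower counterpart gives (4). Since $\sqrt n(\hat\mu-\mu)\Rightarrow\zeta$, and a locally constant endpoint is covered with probability tending to one, the coverage tends to $F(z)=1-\delta$. ∎

**Thm. 4 restated.** *In the two-variable system, (a) the posterior has full support, (b) coverage vanishes if $n^\alpha\tau_n\to\infty$, and (c) validity with $k_n=o(\log n)$ forces an excess of order at least $\sqrt{\log n/(k_nn)}$ almost everywhere.*

*Proof.* Write $p=P_\theta$ and $k=k_n$. Call the diagram $\{X\to Y,\,X\leftrightarrow Y\}$ the *bow*. Its eight response types fall two to a cell. By the aggregation property of the Dirichlet law, under the bow
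$$
p\sim\mathrm{Dir}(2\alpha\mathbf 1),\qquad\Psi=p_{11}+p_{00}\xi_0+p_{01}\xi_1, \tag{11}
$$
where $\xi_0,\xi_1\sim\mathrm{Beta}(\alpha,\alpha)$ and $p,\xi_0,\xi_1$ are independent. We have $\Pr(\xi_i\le s)\asymp s^\alpha$ on $[0,1]$. Under the other five diagrams, $\Psi$ equals $p(Y=1)$ or $p(Y=1\mid X=1)$.

(a) Under the bow, the prior of $\Psi$ is $\mathrm{Beta}(4\alpha,4\alpha)$, and the likelihood is almost surely positive. Every non-empty open subset of $[0,1]$ therefore has positive posterior mass.

(b) Let $|\cdot|$ be the Euclidean norm, and let $c_1,C$ denote positive constants that may depend on $\mu$ and $\Pi_0$. Choose a small closed ball $W$ around $\mu$ in the interior of $\Delta$, on which both $p(Y=1)$ and $p(Y=1\mid X=1)$ exceed $\mu_{11}$ by a fixed amount. We have $\mathrm{KL}(\hat\mu\|p)\ge|p-\hat\mu|^2/2$ everywhere, and $\mathrm{KL}(\hat\mu\|p)\le C|p-\hat\mu|^2$ on $W$. Define
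$$
Z(E)=\int_Ee^{-N\mathrm{KL}(\hat\mu\|P_\theta)}\,d\Pi_0,
$$
so that the posterior is $Z(\cdot)/Z(\Theta)$.

With probability tending to one, $\hat\mu$ lies in the concentric ball of half the radius. Bow models with $|p-\hat\mu|\le N^{-1/2}$ then give $Z(\Theta)\ge c_1N^{-3/2}$.

Let $E_n=\{\Psi\le\mu_{11}+2/N\}$. Laws outside $W$ contribute at most $e^{-c_1N}$ to $Z(E_n)$. For large $n$, only the bow contributes inside $W$. By (11),
$$
\begin{aligned}
Z(E_n)&\le C\int e^{-N|p-\hat\mu|^2/2}\big(|p_{11}-\mu_{11}|+2/N\big)^{2\alpha}dp+e^{-c_1N}\\
&\le CN^{-3/2}\big(|\hat\mu-\mu|+N^{-1/2}\big)^{2\alpha}=O_P(N^{-3/2}n^{-\alpha}).
\end{aligned}\tag{12}
$$
So $E_n$ has posterior mass $O_P(n^{-\alpha})$. Coverage requires this mass to be at least $\tau_n$, which proves (b).

(c) First let the data come from $\mu^\circ$. The empty diagram gives prior mass at least $c_1/N$ to laws within $N^{-1/2}$ of $\mu^\circ$. Uniformly over these laws, $N\,\mathrm{KL}(\hat\mu\|p)=O_P(k)=o_P(\log n)$. Hence $Z(\Theta)\ge N^{-1}n^{-o_P(1)}$. By (12), the posterior mass of $E_n$ is at most $n^{-\alpha-1/2+o_P(1)}$. Coverage would vanish along any subsequence with $\tau_n>n^{-\alpha-1/3}$, so
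$$
\tau_n\le n^{-\alpha-1/3}\quad\text{for all large }n. \tag{13}
$$

By the differentiation theorem for finite measures, Lebesgue-almost every $\mu$ has positive cells and satisfies $\Pi_0(|p-\mu|\le\varepsilon)\le C\varepsilon^3$ for all $\varepsilon>0$. Let the data now come from such a $\mu$. Since $|p-\hat\mu|^2\ge|p-\mu|^2/2-|\hat\mu-\mu|^2$,
$$
Z(\Theta)\le e^{N|\hat\mu-\mu|^2/2}\int e^{-N|p-\mu|^2/4}\,d\Pi_0\le N^{-3/2}n^{o_P(1)} .
$$

Put $w=\kappa\sqrt{\log n/N}$. Let $p^*$ be obtained from $\mu$ by moving mass $3w$ from cell $11$ to cell $10$. Consider the bow models with $|p-p^*|\le w$ and $\xi_0,\xi_1\le w$. For large $n$:

- they satisfy $\Psi\le\mu_{11}-w$;
- their prior mass is at least $c_1w^{3+2\alpha}\ge c_1N^{-3/2-\alpha}$;
- they satisfy $N\,\mathrm{KL}(\hat\mu\|p)\le C\kappa^2\log n+O_P(k)$, with $C$ independent of $\kappa$.

Since $N=n^{1+o(1)}$, the posterior mass of $\{\Psi\le\mu_{11}-w\}$ is at least $n^{-\alpha-C\kappa^2-o_P(1)}$. Choose $\kappa$ with $C\kappa^2=1/4$. By (13), this mass exceeds $\tau_n$ with probability tending to one. The lower endpoint of $J_n$ is then at most $\mu_{11}-w$. ∎

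*Proof of Remark 1.* There are $m=2^{K-1}$ response types, with $m/K$ in each cell. Consider one of the $K/2$ cells with $X=0$. Flipping the response of $Y$ on all arguments with $X=1$ preserves the cell and flips $Y_{x=1}$. So exactly half of the cell's types satisfy the query event.

Hence (11) holds with $K/2$ independent $\mathrm{Beta}\big(\tfrac{\alpha m}{2K},\tfrac{\alpha m}{2K}\big)$ weights, with $p\sim\mathrm{Dir}\big(\tfrac{\alpha m}{K}\mathbf 1\big)$, and with $p(X=1,Y=1)$ in place of $p_{11}$. The proof of (b) applies with dimension $K-1$ in place of $3$ and exponent $\alpha m/4$ in place of $2\alpha$. It gives posterior mass $O_P(n^{-\alpha m/8})$, as claimed.

For $\Pi_1$ we have $r=1$ and $d=K$. Thm. 1 with $k=1$ and $B=n$ then uses a tail level proportional to $n^{-K}$. ∎
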